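# The optimal residual exponent for commuting asymptotically nonexpansive mappings in superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider finitely many commuting self-mappings of a convex subset of a superreflexive Banach space, with bounded orbits, whose $n$th iterates are $(1+\theta_n)$-Lipschitz with $\theta_n\downarrow0$. We show that $N$ evaluations of the mappings suffice to find a point with common fixed point residual at most $N^{-1+o(1)}$, however slowly $\theta_n$ decays. If $\sum\theta_n/n<\infty$, the residual is $O(1/N)$, which is the optimal worst-case order for deterministic methods in infinite dimensions. No asymptotic regularity is assumed. In uniformly convex or uniformly smooth spaces the proof needs only classical fixed point theorems. In general superreflexive spaces it uses the fixed point theorem for reflexive spaces from a recent preprint. For one mapping in a uniformly convex space, we also give an explicit Mann-type scheme with residual $O(N^{-1+\delta})$ for any prescribed $\delta>0$.

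**Keywords:** asymptotically nonexpansive mapping; common fixed point; accelerated Mann-type method; oracle complexity; superreflexive space

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 46B08

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $E$. A mapping $T:C\to C$ is called asymptotically nonexpansive if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ such that

$$\|T^nu-T^nv\|\le(1+\theta_n)\|u-v\|,\quad \forall u,v\in C,\ n\ge1. \tag{1.1}$$

Replacing $\theta_n$ by $\sup_{k\ge n}\theta_k$, we may take the sequence to be nonincreasing. Goebel and Kirk [2] proved that $T$ has a fixed point when $C$ is bounded and closed and $E$ is uniformly convex.

To approximate such a point, Schu [3] studied the modified Mann iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n \tag{1.2}$$

under the condition $\sum\theta_n<\infty$. Kohlenbach and Lambov [4] obtained quantitative bounds for iterations of this kind, depending on $\sum\theta_n$ and on the modulus of convexity. Shioji and Takahashi [5] obtained strong convergence by combining an anchor with Cesàro means.

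Ceng, Liou and Yin [1] proposed Mann-type accelerated methods for a pseudomonotone variational inequality coupled with a common fixed point problem in $p$-uniformly convex and uniformly smooth spaces. One of their mappings satisfies a Bregman version of (1.1), relative to its fixed points, and it enters the methods through a step of the form (1.2). Both of their convergence theorems assume that $T^nz_n-T^{n+1}z_n\to0$ along a sequence $\{z_n\}$ generated by the method. For $T=-I$, this already says that $z_n$ converges to the fixed point. Their strong convergence theorem also assumes $\sum\theta_n<\infty$, and no rate is given.

We ask how far the common fixed point part of this problem can be accelerated when both assumptions are dropped and every evaluation of a mapping is counted. For a single nonexpansive mapping, Halpern's iteration has residual $O(1/N)$ in every normed space [6, 7], and this is optimal in Hilbert space [8]. Those estimates do not carry over to (1.1), because the errors $\theta_n$ compound. Nor do they give a small residual for several mappings at once.

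Our main result, Theorem 3.6, concerns commuting mappings $T_1,\dots,T_r$ that satisfy (1.1) with $\theta_n\downarrow0$ and have bounded orbits in a superreflexive space. With $N$ evaluations we find a point $x_N$ such that

$$\max_{i}\|x_N-T_ix_N\|=O\Big(\frac1N\exp\Big(c\sum_{n\le N}\frac{\theta_n}{n}\Big)\Big),\qquad c=c(E,r). \tag{1.3}$$

Thus the exponent is $1$, whatever the modulus of convexity and the speed of decay of $\theta_n$. The exact order $1/N$ holds as soon as $\sum\theta_n/n<\infty$, for instance when $\theta_n=O(\log^{-2}n)$, and in particular for commuting nonexpansive mappings. If $E$ is neither uniformly convex nor uniformly smooth, we rely on the preprint [9].

The variational inequality is not treated here. We use the two-point inequality (1.1) because the relative inequality of [1] cannot give a rate better than $N^{-1/2}$, even in Hilbert space (Example 4.2).

The proof has two parts. First, a bounded number of operations halves the radius of a long piece of orbit. Repeated reduction of orbit radii goes back to Goebel and Kirk [10], and ultrapowers were used for asymptotically nonexpansive mappings by Wiśnicki [11]. By itself this step gives only some positive exponent. Second, we apply the halving to whole approximate orbits, using a nonlinear discrete form of Howland's evolution operators [12]. This removes oscillation while almost preserving the speed of the orbit, and so produces the exponent $1$.

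## 2. Preliminaries

A Banach space has the fixed point property (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. For a free ultrafilter $\mathcal U$ on $\mathbb N$, the ultrapower $Y_{\mathcal U}$ consists of the bounded sequences in $Y$ modulo those with $\lim_{\mathcal U}\|y_n\|=0$. Its norm is $\lim_{\mathcal U}\|y_n\|$. A space is superreflexive if its ultrapowers are reflexive, or equivalently if it has an equivalent uniformly convex norm [13]. We write $\ell_2(E)$ for the space of square-summable sequences in $E$.

**Lemma 2.1** ([14]). *In a reflexive Banach space with the FPP, every commuting family of nonexpansive self-mappings of a nonempty bounded closed convex set has a common fixed point.*

**Lemma 2.2.** *If $E$ is superreflexive, then $\ell_2(E)_{\mathcal U}$ is reflexive and has the FPP.*

*Proof.* Uniform convexity passes from $E$ to $\ell_2(E)$ by [15], and so does uniform smoothness, by duality. Both properties pass to ultrapowers, and each implies reflexivity and the FPP [16]. This settles these two cases.

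In general, renorming $E$ shows that $\ell_2(E)$ is superreflexive, so $\ell_2(E)_{\mathcal U}$ is reflexive. The main theorem of [9] states that every real reflexive Banach space has the FPP in its given norm. □

This is our only use of [9].

Let $U_1,\dots,U_r$ be commuting self-mappings of a convex set $D\subset\ell_2(E)$, and let $1\le h\le h'\le\infty$ with $h$ finite. A *selector* $\tau$ assigns to each $\varphi\in D$ a pair of integers $(i,t)$ with $1\le i\le r$ and $h\le t\le h'$. We then write $U_{\tau(\varphi)}=U_i^t$. For $\gamma\in D$, define finite sets $\mathcal F_k=\mathcal F_k(\gamma,\tau)$ by $\mathcal F_0=\{\gamma\}$ and

$$\mathcal F_{k+1}=\big\{\tfrac12(\varphi+\psi),\ U_{\tau(\psi)}\varphi\ :\ \varphi,\psi\in\mathcal F_k\big\}.$$

Note that $\mathcal F_k\subset\mathcal F_{k+1}$.

**Lemma 2.3.** *Let $E$ be superreflexive. There is a positive integer $Q=Q(E,r)$ with the following property. Suppose that every $U_i^t$ with $t\ge h$ is $(1+1/Q)$-Lipschitz, and that*

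$$\|U_i^t\gamma-\gamma\|\le a,\quad \forall i,\ h\le t\le Qh'.$$

*Then, for every selector $\tau$, some $\varphi\in\mathcal F_Q(\gamma,\tau)$ satisfies $\|U_{\tau(\varphi)}\varphi-\varphi\|\le a/10$.*

*Proof.* Suppose that there is a counterexample for every $Q$. In each of them $a>0$, since otherwise $\varphi=\gamma$ would do. Translating and scaling, we assume that $\gamma=0$ and $a=1$.

Consider the formal terms built from the symbol $\gamma$ by the two binary operations defining $\mathcal F_{k+1}$. A term $\varphi$ of depth $k$ has a value $\varphi_Q\in\mathcal F_k$ in the $Q$th counterexample, and $\|\varphi_Q\|\le2^k-1$ by induction. It therefore defines an element $[\varphi]\in\ell_2(E)_{\mathcal U}$. Let $W$ be the closure of the set of these elements. It is closed under midpoints, hence convex.

For a term $\psi$, put $S_\psi[\varphi]=[U_{\tau(\psi)}\varphi]$. Since $1+1/Q\to1$, this is well defined and extends to a nonexpansive self-mapping of $W$. The mappings $S_\psi$ commute. Let $\mathcal S$ be the semigroup that they generate, with the identity included.

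In the $Q$th counterexample, a product of $k\le Q$ generators has the form $U_1^{t_1}\cdots U_r^{t_r}$, where each $t_i$ is $0$ or lies in $[h,Qh']$. It moves $0$ by at most $r(1+1/Q)^r$. Hence $\|S0\|\le r$ for all $S\in\mathcal S$. Set

$$W_S=\{w\in W:\|w-S'S0\|\le r,\ \forall S'\in\mathcal S\}.$$

These sets are convex, contain $0$ and lie in the ball of radius $2r$. By commutativity and nonexpansiveness, $W_S\subset W_{S'S}$ and $S'(W_S)\subset W_{S'S}$. The closure of their union is therefore bounded, convex and $\mathcal S$-invariant. By Lemmas 2.1 and 2.2, it contains a common fixed point $w$.

Choose a term $\varphi$ with $\|[\varphi]-w\|<1/20$. Then $\|S_\varphi[\varphi]-[\varphi]\|<1/10$. But $\|U_{\tau(\varphi_Q)}\varphi_Q-\varphi_Q\|>1/10$ whenever $Q$ is at least the depth of $\varphi$. This is a contradiction. □

## 3. Main results

Fix $r\ge1$. We impose the following conditions.

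(C1) $E$ is superreflexive, $C\subset E$ is nonempty and convex, and $Q=Q(E,r)$ is given by Lemma 2.3.

(C2) $T_1,\dots,T_r:C\to C$ commute, and each satisfies the inequality (1.1) with a common nonincreasing sequence $\{\theta_n\}\subset[0,\infty)$.

(C3) $m$ is a positive integer with $\theta_m\le1/(8Q)$.

(C4) $x\in C$ and $R:=\max_i\sup_n\|T_i^nx-x\|<\infty$.

If $\theta_n\to0$, then (C3) holds for some $m$. Condition (C4) holds if $C$ is bounded or a common fixed point exists. We often use that $T_i^t$ is $2$-Lipschitz for $t\ge m$.

Write $T^s=T_1^{s_1}\cdots T_r^{s_r}$ for $s\in\mathbb Z_+^r$. Let $e_1,\dots,e_r$ be the unit vectors, and put $\mathbf 1=e_1+\dots+e_r$. The residual of $y\in C$ and its speed at the time scale $M$ are

$$\operatorname{res}(y)=\max_i\|T_iy-y\|,$$

$$V_M(y)=\frac1M\max_i\max\Big\{\|T_i^My-y\|,\ \frac18\max_{M\le t\le2M}\|T_i^ty-y\|\Big\}.$$

Let $M_0\ge2m$ be a power of two, and put $M_j=2^{-j}M_{j-1}$ for $j\ge1$. The method works in stages. Stage $j$ starts from a point $y_j$ with small speed at scale $M_j$ and looks for a point with almost the same speed at scale $M_{j+1}$. Its parameters are

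$$\nu=2jQ,\quad H=(2Q)^{2j}M_{j-1},\quad P=2^{\nu+2j+6},\quad g=\lceil M_j/P\rceil,\quad L=r(\nu+2)HP^2.$$

Set

$$I=\{0,\dots,L-1\}^r,\qquad I^\circ=\{s\in I:(\nu+1)H\le s_i<L-H,\ \forall i\}.$$

Then

$$\#I^\circ\ge(1-P^{-2})\,\#I. \tag{3.1}$$

Let $[s]$ be obtained by rounding each coordinate of $s$ down to a multiple of $g$.

An *array* is a function $\varphi:I\to C$. With the norm $\big(\frac1{\#I}\sum_{s\in I}\|\varphi(s)\|^2\big)^{1/2}$, the arrays form a convex set that embeds affinely and isometrically in $\ell_2(E)$. Put $z(s)=T^{s+M_{j-1}\mathbf 1}y_j$ for $s\in\mathbb Z_+^r$. Define $(U_i\varphi)(s)=T_i\varphi(s-e_i)$ if $s_i\ge1$, and $(U_i\varphi)(s)=z(s)$ if $s_i=0$. Since $T_iz(s)=z(s+e_i)$, we have

$$(U_i^t\varphi)(s)=\begin{cases}T_i^t\varphi(s-te_i),&s_i\ge t,\\ z(s),&s_i<t.\end{cases} \tag{3.2}$$

Thus $U_i^t$ is $(1+\theta_t)$-Lipschitz and fixes $z$. The $U_i$ commute: for $i\ne k$, both $(U_iU_k\varphi)(s)$ and $(U_kU_i\varphi)(s)$ equal $T_iT_k\varphi(s-e_i-e_k)$ if $s_i,s_k\ge1$, and $z(s)$ otherwise.

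We use the defect $\Delta_{i,t}(\varphi)=\|U_i^t\varphi-\varphi\|$ and, for $t\le H$, its coarse version

$$\widetilde\Delta_{i,t}(\varphi)=\Big(\frac1{\#I}\sum_{s\in I^\circ}\big\|T_i^t\varphi([s])-\varphi([s+te_i])\big\|^2\Big)^{1/2}.$$

**Algorithm 3.1.** *Set $y_1=x$ and $j=1$.*

Step 1. Let $\gamma_0$ be the array obtained by multi-affine interpolation of the values of $z$ on the lattice $M_j\mathbb Z_+^r$.

Step 2. For $l=0,\dots,2j-1$, put $h_l=(2Q)^{2j-1-l}M_{j-1}$. Let $\tau(\varphi)$ be the first pair $(i,t)$ with $h_l\le t\le2h_l$ that maximizes $\widetilde\Delta_{i,t}(\varphi)$. Choose $\gamma_{l+1}$ to minimize $\widetilde\Delta_{\tau(\varphi)}(\varphi)$ over $\varphi\in\mathcal F_Q(\gamma_l,\tau)$.

Step 3. Put $X_j=\{\gamma_{2j}([s]):s\in I^\circ\}$. If $M_{j+1}<m$, return a point of $X_j$ with least residual. Otherwise, let $y_{j+1}$ minimize $V_{M_{j+1}}$ over $X_j$, increase $j$ by one, and repeat from Step 1.

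Arrays are stored as expressions and are evaluated only where a value is needed. Every point that occurs is formed from $x$ by applying the $T_i$ and taking convex combinations. We count evaluations of the $T_i$, and do not count vector operations or norms.

**Lemma 3.2.** *There is $A=A(Q,r)$ such that $L+M_{j-1}\le A^jM_j$ and stage $j$ uses at most $A^jM_j$ evaluations. Hence the whole algorithm uses at most $A_1M_0$ evaluations, where $A_1=\sum_{j\ge1}A^j2^{-j(j+1)/2}$.*

*Proof.* A value of $z$ or $\gamma_0$ on $I$ costs at most $c_0=r2^r(L+2M_{j-1})$ evaluations. Every array examined is an expression of depth at most $\nu$ in $\gamma_0$, formed with midpoints and operators $U_i^t$, where $M_{j-1}\le t\le H$. By (3.2) and induction, one of its values costs at most $2^\nu(c_0+H)$.

The number of arrays examined is at most $2j$ times a constant depending on $Q$. For each, we need its values at no more than $(LP/M_j+1)^r$ grid points, and the first $H$ iterates of those values under each $T_i$. This information also suffices for Step 3. Finally, $2^\nu$, $P$, $H/M_j$ and $L/M_j$ grow at most exponentially in $j$. □

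In the next three lemmas we fix a stage, so that $M_j\ge m$, and write

$$v=V_{M_j}(y_j),\quad v'=(1+\theta_{M_{j-1}})^{\nu+r}v,\quad \sigma=9r2^rvM_j,\quad a=3\cdot4^{-j}\sigma.$$

**Lemma 3.3.** *We have $\|\gamma_0(s)-z(s)\|\le\sigma$ on $I$. Every array $\varphi$ examined in Step 2 satisfies:*

*(i) $\|\varphi(s)-z(s)\|\le2^\nu\sigma$ on $I$;*

*(ii) $\|\varphi(s+e_i)-\varphi(s)\|\le v'$ if $s,s+e_i\in I$ and $\min_ks_k\ge\nu H$;*

*(iii) $\|\varphi(s)-\varphi([s])\|\le a/192$ if $s\in I$ and $\min_ks_k\ge(\nu+1)H$;*

*(iv) $|\Delta_{i,t}(\varphi)-\widetilde\Delta_{i,t}(\varphi)|\le a/32$ for $m\le t\le H$.*

*Proof.* Write $M=M_j$, $y=y_j$ and $\theta=\theta_{M_{j-1}}$. All coordinates of $w=s+M_{j-1}\mathbf 1-Me_i$ are at least $m$. Hence, for $0\le u\le M$,

$$\|z(s+ue_i)-z(s)\|=\|T^wT_i^{M+u}y-T^wT_i^My\|\le2^r(8+1)vM.$$

Changing one coordinate at a time shows that $z$ varies by at most $\sigma$ on each lattice cell. This proves the first assertion.

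We also have $\|z(s+Me_i)-z(s)\|\le(1+\theta)^rvM$. By interpolation,

$$\|\gamma_0(s+e_i)-\gamma_0(s)\|\le(1+\theta)^rv.$$

Induction using (3.2) now shows that an expression of depth $k$ is pointwise within $2^k\sigma$ of $z$. It also shows that its increments are at most $(1+\theta)^{k+r}v$ wherever all coordinates are at least $kH$. This gives (i) and (ii).

Since $g\le H$ and $g-1\le M/P$, assertion (ii) yields

$$\|\varphi(s)-\varphi([s])\|\le rv'M/P\le2^\nu\sigma/P=a/192,$$

which is (iii).

To pass from $\Delta_{i,t}$ to $\widetilde\Delta_{i,t}$, first discard the positions outside $I^\circ+te_i$. By (i), the defect at each position is at most $3\cdot2^\nu\sigma$. By (3.1), discarding changes the norm by at most $3\cdot2^\nu\sigma/P=a/64$. By (iii), rounding changes each remaining vector by at most $3a/192=a/64$. This proves (iv). □

**Lemma 3.4.** *For all $i$ and $1\le t\le M_{j-1}$, we have $\Delta_{i,t}(\gamma_{2j})\le(2+\theta_t)a/3$.*

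*Proof.* Put $a_l=3\cdot2^{-l}\sigma$, so that $a_{2j}=a$. Suppose that $l<2j$ and

$$\Delta_{i,t}(\gamma_l)\le a_l,\quad\forall i,\ m\le t\le2Qh_l. \tag{3.3}$$

This holds for $l=0$, because $\|\gamma_0-z\|\le\sigma$ and $U_i^tz=z$.

Lemma 2.3, with $h=h_l$ and $h'=2h_l$, gives $\varphi\in\mathcal F_Q(\gamma_l,\tau)$ with $\Delta_{\tau(\varphi)}(\varphi)\le a_l/10$. By the choices in Step 2 and Lemma 3.3(iv), for $h_l\le t\le2h_l$,

$$\Delta_{i,t}(\gamma_{l+1})\le\widetilde\Delta_{\tau(\varphi)}(\varphi)+\frac a{32}\le\frac{a_l}{10}+\frac a{16}\le\frac{a_l}6.$$

For $1\le t\le h_l$ it follows that

$$\Delta_{i,t}(\gamma_{l+1})\le(1+\theta_t)\Delta_{i,h_l}(\gamma_{l+1})+\Delta_{i,t+h_l}(\gamma_{l+1})\le(2+\theta_t)\frac{a_{l+1}}3.$$

If $l<2j-1$, this gives (3.3) for $l+1$, since $h_l=2Qh_{l+1}$. If $l=2j-1$, it is the assertion. □

**Lemma 3.5.** *There is $c_1=c_1(r)$ such that:*

*(i) if $M_{j+1}\ge m$, then $V_{M_{j+1}}(y_{j+1})\le(1+c_12^{-j})v'$;*

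*(ii) if $M_{j+1}<m$, then $\min_{w\in X_j}\operatorname{res}(w)\le c_1(2+\theta_1)mv'$.*

*Moreover, $\|w-y_j\|\le B^jvM_j$ for all $w\in X_j$, where $B=B(Q,r)$.*

*Proof.* Write $\gamma=\gamma_{2j}$ and $f_{i,t}(s)=\|T_i^t\gamma(s)-\gamma(s+te_i)\|$. By (3.1) and the Cauchy–Schwarz inequality, the mean of $f_{i,t}$ over $I^\circ$ is at most $2\Delta_{i,t}(\gamma)$.

(i) Put $M'=M_{j+1}$, and note that $4M'\le M_{j-1}$. By Lemma 3.4, some $s\in I^\circ$ satisfies

$$\sum_{i=1}^r\Big(f_{i,M'}(s)+\frac1{M'}\sum_{t=M'}^{4M'-1}f_{i,t}(s)\Big)\le8ra.$$

Let $G_i(t)=\|T_i^t\gamma(s)-\gamma(s)\|$. Lemma 3.3(ii) gives $G_i(t)\le v't+f_{i,t}(s)$ for $t\le H$. In particular,

$$G_i(M')\le v'M'+8ra.$$

For $M'\le t\le2M'$ we have $G_i(t)\le2G_i(u)+G_i(t+u)$. Averaging over $M'\le u<2M'$ gives

$$G_i(t)\le8v'M'+24ra.$$

By Lemma 3.3(iii), replacing $\gamma(s)$ by $\gamma([s])$ increases these bounds by at most $a$. Therefore

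$$V_{M'}(y_{j+1})\le v'+9ra/M'.$$

Since $a/M'=54r2^r2^{-j}v$ and $v\le v'$, assertion (i) follows.

(ii) By Lemma 3.4 with $t=1$, some $s\in I^\circ$ satisfies $\sum_if_{i,1}(s)\le2r(2+\theta_1)a/3$. Lemma 3.3(ii) and (iii) then give

$$\operatorname{res}(\gamma([s]))\le v'+r(2+\theta_1)a.$$

Here $a=54r2^r2^{-j}vM_{j+1}\le27r2^rmv'$, which proves (ii).

For the last assertion, write $t\ge M_j$ as $kM_j+u$ with $k\ge0$ and $M_j\le u<2M_j$. Telescoping gives

$$\|T_i^ty_j-y_j\|\le16vM_j+2kvM_j\le18vt.$$

Hence $\|z(s)-y_j\|\le18r2^rv(L+M_{j-1})$ on $I$. Now apply Lemma 3.2 and Lemma 3.3(i). □

Given a budget $N\ge1$, let $M_0$ be the largest power of two with $A_1M_0\le N$, and let $x_N$ be the output of Algorithm 3.1. If there is no such power with $M_0\ge2m$, put $x_N=x$.

**Theorem 3.6.** *Assume (C1)–(C4). There is $c=c(E,r)$ such that, for every $N$, the point $x_N$ is computed with at most $N$ evaluations and satisfies $\|x_N-x\|\le cR$ and*

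$$\operatorname{res}(x_N)\le c(2+\theta_1)\frac{mR}{N}\exp\Big(c\sum_{m<n\le N}\frac{\theta_n}n\Big). \tag{3.4}$$

*Proof.* If the algorithm is not run, then $N<4A_1m$ and $\operatorname{res}(x)\le R$, so the assertion holds. Otherwise Lemma 3.2 bounds the cost. Let $J$ be the last stage, and let $v_j,v_j'$ be the values of $v,v'$ at stage $j$.

Claim 1. Inequality (3.4) holds.

We have $v_1\le R/M_1\le4A_1R/N$. By Lemma 3.5(i),

$$v_J'\le v_1\exp\Big(c_1+(2Q+r)\sum_{j=1}^Jj\,\theta_{M_{j-1}}\Big).$$

The interval $(M_j,M_{j-1}]$ consists of $j$ dyadic blocks, and the sum of $1/n$ over each block is at least $1/2$. Since $\{\theta_n\}$ is nonincreasing,

$$j\,\theta_{M_{j-1}}\le2\sum_{M_j<n\le M_{j-1}}\frac{\theta_n}n.$$

For $j\le J$, these intervals are disjoint and lie in $(m,N]$. Lemma 3.5(ii) now gives (3.4).

Claim 2. We have $\|x_N-x\|\le cR$.

Put $q_j=v_jM_j$, so that $q_1\le R$. By (C3) and Lemma 3.5(i),

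$$q_{j+1}\le(1+c_1)2^r\big(e^{1/4}/2\big)^jq_j,\quad j<J.$$

The factor on the right tends to zero as $j\to\infty$. Hence $\sum_{j\le J}B^jq_j\le cR$ with $c$ independent of $J$. The last assertion of Lemma 3.5 completes the proof. □

The algorithm uses neither $R$ nor the numbers $\theta_n$, and it uses $m$ only to stop. If $m$ is unknown, run all stages with $M_j\ge1$ and return the point of least residual in $\{x\}\cup\bigcup_jX_j$. The cost bound and (3.4) remain valid.

**Corollary 3.7.** *Assume (C1)–(C4).*

*(i) If $\theta_n\to0$, then $\operatorname{res}(x_N)\le N^{-1+o(1)}$.*

*(ii) If $\sum\theta_n/n<\infty$, then $\operatorname{res}(x_N)=O(1/N)$. For commuting nonexpansive mappings, with $m=1$, we have $\operatorname{res}(x_N)\le2cR/N$.*

*(iii) If $\theta_n=k-1\le1/(8Q)$ for all $n$, then $\operatorname{res}(x_N)=O(N^{-1+c(k-1)})$.*

*(iv) Suppose that $u_N\in C$ converges strongly to a common fixed point $p$, and that $x_N$ is computed from the starting point $u_N$. Then $x_N\to p$, and the rates in (i)–(iii) persist.*

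*Proof.* Assertions (i)–(iii) follow from (3.4). For (i), note that $\sum_{n\le N}\theta_n/n=o(\log N)$. In (iv), the orbit radius of $u_N$ is at most $(2+\theta_1)\|u_N-p\|$, which tends to zero. Apply both bounds of Theorem 3.6. □

Part (ii) covers the classical condition $\sum\theta_n<\infty$, even for a nonmonotone sequence. Indeed, $T^n$ is $(1+\theta_k)(1+\theta_{n-k})$-Lipschitz for every $0<k<n$, and the best choice of $k$ gives the constant $1+O(1/n)$. Part (iv) adds these residual rates to any strongly convergent method, when $u_N$ is its latest iterate after $N$ evaluations.

The constant $Q$ was obtained by compactness. For one mapping in a uniformly convex space, we next give a scheme with fixed coefficients that requires no search and no norm evaluations. Put $A_h=\frac1h\sum_{t=1}^hT^t$.

**Algorithm 3.8.** *Choose integers $K\ge2$ and $J\ge1$. Set $N=(2K)^J$, $y_0=x$ and $j=1$.*

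Step 1. Put $h_j=(2K)^{J-j}$ and $w_0=y_{j-1}$.

Step 2. For $i=1,\dots,K$, compute

$$w_i=\frac2{i+2}w_0+\frac i{i+2}A_{h_j}w_{i-1}.$$

Step 3. Put $y_j=w_K$. If $j=J$, return $y_J$. Otherwise increase $j$ by one and repeat from Step 1.

This uses $K\sum_jh_j\le N$ evaluations. Step 2 is Halpern's iteration with weights as in [6], applied to a Cesàro mean as in [5]. Unlike in (1.2), the powers of $T$ decrease as the method proceeds.

For $h\ge m$, write $\rho_h(y)=\max_{m\le t\le h}\|T^ty-y\|$. Put $\Lambda=1+\theta_1$.

**Lemma 3.9.** *Let $E$ be uniformly convex. There is $\kappa=\kappa(E)>0$ with the following property. If $T$ satisfies the inequality (1.1) with $\{\theta_n\}$ nonincreasing, $\theta_m\le\kappa$ and $h\ge9\Lambda m/\kappa$, then*

$$\kappa\rho_h(y)\le\|y-A_hy\|,\quad\forall y\in C.$$

*Proof.* By uniform convexity, choose $\kappa\in(0,1/100)$ so that, for $u,w\in E$ and $f\in E^*$,

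$$\|u\|=\|f\|=f(u)=1,\ \ \|w\|\le1+\kappa,\ \ f(w)\ge1-24\kappa\ \Longrightarrow\ \|u-w\|<\tfrac13. \tag{3.5}$$

Suppose that the assertion fails. After scaling, $\rho_h(y)=1$ and $\|y-A_hy\|<\kappa$. Put $G(s)=\|T^sy-y\|$. For $s<m$ we have $G(s)\le\Lambda G(m)+G(s+m)\le2\Lambda$.

Choose $t\in[m,h]$ with $G(t)=1$, and a unit functional $f$ with $f(T^ty-y)=1$. Put $d_s=T^ty-T^sy$. Then

$$\frac1h\sum_{s=1}^hf(d_s)\ge1-\kappa.$$

Call $s\in[1,h]$ good if $s\ge m$ and $|s-t|\ge m$. At most $3m\le h/8$ indices are not good, and they satisfy $\|d_s\|\le3\Lambda$. Good indices satisfy $\|d_s\|\le(1+\kappa)G(|t-s|)\le1+\kappa$. Therefore

$$\frac1h\sum_{s\text{ good}}\big(1+\kappa-f(d_s)\big)\le2\kappa+\frac{9\Lambda m}h\le3\kappa.$$

The summands are nonnegative, so at most $h/8$ of them exceed $24\kappa$. By (3.5), the set $S$ of good indices with $G(s)<1/3$ has at least $3h/4$ elements.

The map $s\mapsto|t-s|$ from $S$ to $[1,h]$ is at most two-to-one, so at most $h/2$ elements of $S$ are mapped outside $S$. Choose $s\in S$ with $|t-s|\in S$. Then

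$$1=G(t)\le G(s)+(1+\kappa)G(|t-s|)<1,$$

a contradiction. □

**Theorem 3.10.** *Let $E$ be uniformly convex, let $0<\delta<1$, and choose $K\ge2$ with $(2K)^\delta\ge64/\kappa$. Suppose that $T:C\to C$ is asymptotically nonexpansive and that the orbit of $x$ is bounded. Then the output of Algorithm 3.8 satisfies $\|y_J-Ty_J\|=O(N^{-1+\delta})$ as $J\to\infty$.*

*Proof.* Choose $m$ with $\theta_m\le\min\{\kappa,1/(4K)\}$, and put $h_*=\Lambda m\max\{9/\kappa,4K\}$. Consider a stage with $h=h_j\ge h_*$, and put $\rho=\rho_{2Kh}(w_0)$. The mapping $A_h$ is $\lambda$-Lipschitz, where

$$\lambda=1+\frac1h\sum_{t=1}^h\theta_t\le1+\frac1{2K}.$$

In particular, $\lambda^{K+1}\le3$.

For $t\ge h$ and $w\in C$,

$$\|A_hw-T^tw_0\|\le\frac1h\sum_{s=1}^h(1+\theta_s)\|w-T^{t-s}w_0\|.$$

By induction, $\|w_i-T^tw_0\|\le\lambda^i\rho$ for $m+ih\le t\le2Kh$. Since $m+(K+1)h\le2Kh$, one more application with $t=2Kh$ gives

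$$\|A_hw_i-w_0\|\le4\rho,\quad0\le i\le K.$$

Define $w_{K+1}$ by the same recursion. We have

$$w_{i+1}-w_i=\frac{2(A_hw_i-w_0)}{(i+2)(i+3)}+\frac i{i+2}(A_hw_i-A_hw_{i-1}),$$

where the last term is absent for $i=0$. Hence $D_i=(i+1)(i+2)\|w_{i+1}-w_i\|$ satisfies $D_i\le8\rho+\lambda D_{i-1}$, with $D_{-1}=0$. It follows that $D_K\le24(K+1)\rho$, and

$$\|w_K-A_hw_K\|\le\frac{24\rho}{K+2}+\frac{8\rho}{K+3}\le\frac{32\rho}K.$$

Lemma 3.9 now gives $\rho_{h_j}(y_j)\le(2K)^{-1+\delta}\rho_{h_{j-1}}(y_{j-1})$.

For large $J$, let $j$ be the last index with $h_j\ge h_*$. Then $h_j<2Kh_*$, and

$$\|Ty_j-y_j\|\le2\Lambda\rho_{h_j}(y_j)\le2\Lambda R\,(2Kh_*/N)^{1-\delta},$$

where $R=\sup_n\|T^nx-x\|$.

The number of remaining operations is bounded independently of $J$. Convex combinations preserve balls about $y_j$, and $\|Tw-y_j\|\le\Lambda\|w-y_j\|+\|Ty_j-y_j\|$. Thus both $y_J$ and $Ty_J$ lie within a fixed multiple of $\|Ty_j-y_j\|$ of $y_j$. □

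## 4. Examples

The first example shows that the order $1/N$ cannot be improved. The second shows that (1.1) cannot be replaced by an inequality relative to fixed points. Both use the standard resisting oracle argument [17], and the first is a variant of the known Hilbert space bound [8]. Fix a deterministic method that makes $N$ evaluations. Put $k=N+1$, and regard its output as query number $k$.

**Example 4.1.** Let $E$ be any infinite-dimensional Banach space, and put $q=k/(k+1)$ and $\beta=q/\sqrt k$. By Dvoretzky's theorem, $E$ has a subspace $C$ of dimension $2k$ with a Euclidean norm satisfying $|w|\le\|w\|\le|w|/q$. For orthonormal $u_1,\dots,u_k\in C$, define

$$Tw=\beta u_1+q\sum_{i<k}\langle w,u_i\rangle u_{i+1}.$$

This mapping is nonexpansive for $\|\cdot\|$, and the orbit of $x=0$ has radius $R\le1$.

Choose $u_i$ after the $i$th query, orthogonal to the first $i$ queries and to $u_1,\dots,u_{i-1}$. The answer to that query depends only on $u_1,\dots,u_i$, so all answers agree with the final mapping. The output $w$ is orthogonal to $u_k$. Therefore

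$$\sum_{i=1}^kq^{k-i}\langle Tw-w,u_i\rangle=q^{k-1}\beta,$$

and so

$$\|Tw-w\|\ge\frac{q^k}k\ge\frac1{e(N+1)}.$$

Taking $T_1=\dots=T_r=T$ gives the same bound for every $r$.

**Example 4.2.** In $\ell_2$, take orthonormal $u_1,\dots,u_k$ and put $\alpha=k^{-1/2}$. Define $\mu_0=0$ and

$$\mu_i(w)=\max_{l\le i}\min\{\alpha,(\alpha-\langle w,u_l\rangle)_+\},\qquad W(w)=\sum_{i=1}^k(\mu_i-\mu_{i-1})u_i.$$

Let $Tw=w+\mu_kW/\|W\|$, with $Tw=w$ when $W=0$. The fixed points are the vectors $p$ with $\langle p,u_i\rangle\ge\alpha$ for all $i$, and one of them has norm one. For such $p$,

$$\langle W,p-w\rangle\ge\sum_i(\mu_i-\mu_{i-1})\mu_i\ge\frac{\mu_k^2}2\ge\frac{\mu_k\|W\|}2.$$

Hence $\|Tw-p\|\le\|w-p\|$.

Since $Tw-w$ is a continuous function of $(\mu_1,\dots,\mu_k)$ on a compact set, $T$ is uniformly continuous. Its residual $\mu_k$ is weakly continuous, so its asymptotic fixed points are fixed points. Thus $T$ belongs to the class used in [1], with $\theta_n=0$.

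If $\langle w,u_i\rangle=0$, then $Tw$ depends only on $u_1,\dots,u_i$, and $\|Tw-w\|=\alpha$. Choosing the $u_i$ as in Example 4.1 forces the residual $(N+1)^{-1/2}$.

## 5. Conclusions

For finitely many commuting asymptotically nonexpansive mappings with bounded orbits in an infinite-dimensional superreflexive space, the optimal residual exponent of deterministic methods is $1$. Outside the uniformly convex and uniformly smooth cases, this rests on [9]. Neither summability nor asymptotic regularity is needed, and $\sum\theta_n/n<\infty$ gives the exact order $1/N$ when $\{\theta_n\}$ is nonincreasing.

We do not claim that this last condition is necessary. Algorithm 3.1 has non-explicit constants and is meant as a complexity result. Algorithm 3.8 is a simple scheme that approaches the same exponent for one mapping in a uniformly convex space.
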